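# A Short Proof of the Training Time Bound for Learning-Based Caching in Small Cell Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random caching is considered in a network where users and small base stations (SBSs) form Poisson point processes, and each user issues a Poisson stream of independent requests from a fixed, unknown popularity profile on $N$ files. Bharath, Nagananda and Poor showed that, above a threshold on the user density, a training time of order $N^2\log N$ brings the estimated optimal offloading loss to at most $\epsilon$ above the true optimum with high probability. A short, self-contained proof of their theorem is given, with its exact constants. The proof applies Markov's inequality once, to a product over the observed requests. It uses neither uniform convergence nor a union bound, and it removes $N$ from both the training time and the density threshold. Averaging the same product gives the corresponding guarantee for the true loss of the learned strategy, again free of $N$ for a fixed cache size and mean number of neighboring SBSs. The argument extends to transfer learning from pooled samples when the source and target profiles are sufficiently close.

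**Index Terms.** Caching; small cell networks; popularity profile; training time; transfer learning.

## I. Introduction

Storing popular files at small base stations (SBSs) relieves the backhaul of a cellular network. A good placement of files depends on their popularity, which the base station (BS) has to learn from the requests it sees. One would therefore like to know how long the BS must observe the network before it fills the caches. An explicit sufficient duration is the main result of Bharath, Nagananda and Poor [1, Theorem 2]. This paper gives a simpler proof of that result. We first recall the existing proof and the ideas on which ours draws.

### A. Literature review on training time bounds

In [1], and in its conference version [2], the bound was obtained as follows. The loss difference was bounded by twice the largest estimation error over all caching strategies. That error was bounded through the largest error over all files. A union bound separated the files, and the two-sided Hoeffding inequality was applied to each, conditionally on the number of requests. Finally, the conditioning was removed by summing two Poisson series. The second and third steps produce the factors $N^2$ and $\log N$. We know of no other proof of the theorem.

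In [3], time-varying profiles were treated by uniform convergence, using Rademacher complexity and McDiarmid's inequality. In [4, Lemma 2], for a different caching model, the union bound over files was avoided by invoking the Dvoretzky–Kiefer–Wolfowitz inequality. The exponent stated there is a quarter of the one used in [1].

Our tools are classical. Comparing an empirical optimal value with the empirical cost of the true optimizer is standard in stochastic programming [5]. In [6, Proposition 1], a dimension-free deviation bound for the optimal value was given for a fixed sample size; this is the closest antecedent of our Theorem 1. Hoeffding's lemma [7] and the Poisson generating function also underlie [1], and we prove both in place. Averaging exponential weights is the method of mixtures [8], and testing an empirical distribution on all subsets of its alphabet is the approach of [9].

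### B. Main contributions of this paper

We assign a weight to each request, so that the product of all the weights has a small mean but is at least one whenever the guarantee fails. Markov's inequality then finishes the proof. Under the model of [1], recalled in Section II, we obtain the following.

1. Theorem 2 of [1] holds at full strength by this argument alone. The resulting training time and density threshold do not involve $N$ (Theorem 1).
2. The loss achieved by learning is evaluated under the estimated profile in [1], but under the true profile in [2] and [3]. Averaging the same product proves the bound of [1] for the latter quantity too, with the factor $2N$ in the logarithm replaced by $4$ (Theorem 2).
3. The transfer learning bound [1, Theorem 3] follows with the same improvement, under the closeness condition imposed there (Theorem 3).

Section II describes the model and the statement to be proved. The theorems appear in Section III, a numerical example in Section IV, and concluding remarks in Section V. The proofs are in the appendices and use no result of [1].

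## II. System Model and Problem Statement

We keep the model of [1]. Users and SBSs form independent planar Poisson point processes with densities $\lambda_u>0$ and $\lambda_s>0$. There are $N$ files of $B$ bits each, with popularity profile $\mathcal P=(p_1,\dots,p_N)$. We take $N\ge2$, since for $N=1$ there is only one profile and one strategy, and every loss difference is zero.

A caching strategy is a probability vector $\Pi=(\pi_1,\dots,\pi_N)$. Each SBS fills its cache with $M\ge1$ independent draws from $\Pi$. A user can reach the SBSs within distance $\gamma>0$. If none of them holds the requested file, the BS sends it at rate $R_0$, which takes time $B/R_0$.

We use one fact about the Poisson law. Let $K$ be Poisson with mean $a$, and let $Z_1,Z_2,\dots$ be i.i.d., nonnegative and independent of $K$, with finite mean $z$. Then

$$\mathbb E\prod_{j=1}^{K}Z_j=\sum_{k\ge0}e^{-a}\frac{(az)^k}{k!}=e^{-a(1-z)}. \tag{1}$$

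A user has a Poisson number of neighboring SBSs, with mean $c\triangleq\lambda_s\pi\gamma^2$, and each of them lacks file $i$ with probability $(1-\pi_i)^M$. By (1), the mean time overhead, called the offloading loss, is

$$\mathcal T(\Pi,\mathcal P)=\frac{B}{R_0}\sum_{i=1}^N g(\pi_i)p_i,\qquad g(u)\triangleq e^{-c[1-(1-u)^M]}\in(0,1]. \tag{2}$$

Let $S\triangleq\sup_\Pi\sum_i g(\pi_i)$. Since $g(0)=1$ and $N\geq 2$, we have $S\ge1$.

**Definition 1** (*Request model*). The BS observes the users in a disc of radius $R>0$ during $[0,\tau]$. Their number is Poisson with mean $\mu\triangleq\lambda_u\pi R^2$. The users issue requests according to independent Poisson processes of rate $\lambda_r>0$. The requested files are i.i.d. with law $\mathcal P$, independently of the users and the request times.

Let $n$ be the total number of observed requests, and let $\hat p_i$ be the fraction of them that ask for file $i$. Write $\hat{\mathcal P}=(\hat p_1,\dots,\hat p_N)$ and $\Delta\triangleq\hat{\mathcal P}-\mathcal P$.

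When $n=0$ this estimate is undefined. We then set $\Delta=0$ in formulas and count the outcome as a failure. Our bounds therefore hold whatever the BS does in that case.

### A. The main problem addressed in this paper

Fix a minimizer $\Pi^*$ of $\mathcal T(\cdot,\mathcal P)$, and let $\hat\Pi^*$ be any minimizer of $\mathcal T(\cdot,\hat{\mathcal P})$. Both exist by compactness. As in [1], put

$$\mathcal T^*\triangleq\mathcal T(\Pi^*,\mathcal P),\qquad \hat{\mathcal T}^*\triangleq\mathcal T(\hat\Pi^*,\hat{\mathcal P}).$$

Throughout, $\epsilon>0$, $\delta\in(0,1)$ and $\bar\epsilon\triangleq R_0\epsilon/(2BS)$. The assertion of [1, Theorem 2] is that $\hat{\mathcal T}^*\le\mathcal T^*+\epsilon$ with probability at least $1-\delta$, provided

$$\lambda_u>\frac{1}{\pi R^2}\log\frac{2N}{\delta}\quad\text{and}\quad
\tau\ge\frac{1}{\lambda_r(1-e^{-2\bar\epsilon^2})}\log\frac{1}{1-\frac{1}{\lambda_u\pi R^2}\log\frac{2N}{\delta}}. \tag{3}$$

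For smaller densities it supplies no finite training time. Our aim is to prove this assertion, and also its counterpart with $\mathcal T(\hat\Pi^*,\mathcal P)$ in place of $\hat{\mathcal T}^*$.

## III. Estimating the Popularity Profile

All the training times in this section have the same form. For $t,A>0$, let

$$\tau_0(t,A)\triangleq\left\{\frac{1}{\lambda_r(1-e^{-2t^2})}\log\frac{1}{1-\mu^{-1}\log(A/\delta)}\right\}^+$$

if $\mu>\log(A/\delta)$, and let $\tau_0(t,A)\triangleq\infty$ otherwise. Here $\{x\}^+=\max\{x,0\}$. Condition (3) reads $\tau\ge\tau_0(\bar\epsilon,2N)$. Solving for a finite $\tau\ge0$ shows that

$$\tau\ge\tau_0(t,A)\iff A\,\beta(t)\le\delta,\qquad
\beta(t)\triangleq\exp\left\{-\mu\left(1-e^{-\lambda_r\tau(1-e^{-2t^2})}\right)\right\}. \tag{4}$$

Since $\beta$ is nonincreasing, the condition becomes weaker when $t$ increases or $A$ decreases.

### A. A bound on the training time $\tau$

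**Theorem 1.** *With probability at least $1-\delta$, we have $\hat{\mathcal T}^*\le\mathcal T^*+\epsilon$, provided*

$$\tau\ge\tau_0\!\left(\frac{R_0\epsilon}{B},\,1\right). \tag{5}$$

*In particular, this holds under (3).*

*Proof:* See Appendix A.

The proof is short because $\hat{\mathcal T}^*$ is a minimum. It is at most the estimated loss of the single, nonrandom strategy $\Pi^*$, so only one sample mean has to be controlled, and only from above. We make the following observations.

1. Condition (5) does not involve $N$, $M$ or $\lambda_s$. There is no conflict with the $N^2\log N$ scaling in [1], because (3) is only a sufficient condition.
2. The time in (5) is finite exactly when $\mu>\log(1/\delta)$. This threshold cannot be lowered if an empty sample counts as a failure, since $\Pr\{n=0\}>e^{-\mu}$ for every finite $\tau$.

### B. The true loss of the learned strategy

Once the caches are filled according to $\hat\Pi^*$, the users experience the loss $\mathcal T(\hat\Pi^*,\mathcal P)$. The next theorem bounds it. Let $L\triangleq\min\{S,cM\}$.

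**Theorem 2.** *With probability at least $1-\delta$, we have*

$$\mathcal T(\hat\Pi^*,\mathcal P)\le\mathcal T^*+\epsilon\quad\text{and}\quad|\hat{\mathcal T}^*-\mathcal T^*|\le\epsilon, \tag{6}$$

*provided*

$$\tau\ge\tau_0\!\left(\frac{R_0\epsilon}{2BL},\,4\right). \tag{7}$$

*In particular, this holds under (3).*

*Proof:* See Appendix B.

Thus the theorem of [1] is recovered under either definition of the achieved loss. Since $L\le cM$, the training time in (7) is bounded uniformly in $N$ when the other parameters are fixed and $\mu>\log(4/\delta)$.

### C. Transfer learning

Suppose that the BS also holds $m\ge1$ source domain samples. They are i.i.d. with law $\mathcal Q$ and independent of the network and its requests. Let $\hat{\mathcal P}^{(tl)}$ be the empirical distribution of all $n+m$ samples, which is defined even when $n=0$. In this subsection, $\hat\Pi^*$ and $\hat{\mathcal T}^*$ are computed from $\hat{\mathcal P}^{(tl)}$.

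**Theorem 3.** *Suppose that*

$$t\triangleq\frac{R_0\epsilon}{2BL}-\|\mathcal P-\mathcal Q\|_\infty>0.$$

*Then (6) holds with probability at least $1-\delta$, provided $\tau\ge\tau_0(t,\,4e^{-2mt^2})$.*

*Proof:* See Appendix C.

The hypotheses of [1, Theorem 3] are $\epsilon_{pq}\triangleq\bar\epsilon-\|\mathcal P-\mathcal Q\|_\infty>0$ and $\tau\ge\tau_0(\epsilon_{pq},\,2Ne^{-2m\epsilon_{pq}^2})$. They imply ours, because $t\ge\epsilon_{pq}$ and $4\le2N$.

## IV. Numerical Results

We evaluate the three sufficient conditions at the network parameters of [1]: $B=10^7$ bits, $R_0=10^6$ bits/s, $\gamma=100$ m, $R=2$ km, $\lambda_u=10^{-3}\,\mathrm{m}^{-2}$, $\lambda_s=10^{-5}\,\mathrm{m}^{-2}$, $\lambda_r=1/360\ \mathrm{s}^{-1}$ and $\delta=0.02$. We choose $N=1000$, $M=10$ and $\epsilon=0.1$ s. The function $g$ is convex, so $S$ is attained at a vertex of the simplex and equals $N-1+e^{-c}$.

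| Condition | Quantity controlled | Sufficient training time |
|---|---|---|
| (3), from [1] | $\hat{\mathcal T}^*$ | $6.6\times10^{9}$ s |
| (5), Theorem 1 | $\hat{\mathcal T}^*$ | $5.6\times10^{2}$ s |
| (7), Theorem 2 | $\hat{\mathcal T}^*$ and $\mathcal T(\hat\Pi^*,\mathcal P)$ | $3.0\times10^{4}$ s |

## V. Concluding Remarks

The training time bound of [1] was derived from the mean of one product over the observed requests. The supremum over strategies and the union bound over files were not needed, and omitting them removed the dependence on $N$. An average of the same product handled the true loss of the learned strategy and the pooled transfer learning estimate. We do not claim that these training times are optimal. The fixed-weight and parametric estimators of [1, Theorems 4–6] were not considered.

## Appendix A: Proof of Theorem 1

Fix $t>0$ and a nonrandom $h\in[0,1]^N$. Give each request for file $i$ the weight $\exp\{4t(h_i-\langle h,\mathcal P\rangle-t)\}$. The product of the weights of all observed requests is

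$$W_h\triangleq\exp\{4tn(\langle h,\Delta\rangle-t)\}.$$

Let $\psi(s)\triangleq\log\sum_i p_ie^{s(h_i-\langle h,\mathcal P\rangle)}$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''(s)\le1/4$, since it is the variance of $h_i\in[0,1]$ under the law proportional to $p_ie^{sh_i}$. Hence $\psi(4t)\le2t^2$ (Hoeffding's lemma), and one request has mean weight $z=e^{\psi(4t)-4t^2}\le e^{-2t^2}$. Applying (1) to the requests of one user, and then to the users, gives

$$\mathbb E\,W_h=\exp\left\{-\mu\left(1-e^{-\lambda_r\tau(1-z)}\right)\right\}\le\beta(t). \tag{8}$$

Now take $t=R_0\epsilon/B$ and $h_i=g(\pi_i^*)$. For $n\ge1$, the minimality of $\hat\Pi^*$ gives

$$\hat{\mathcal T}^*-\mathcal T^*\le\mathcal T(\Pi^*,\hat{\mathcal P})-\mathcal T(\Pi^*,\mathcal P)=\frac{B}{R_0}\langle h,\Delta\rangle.$$

So $W_h\ge1$ whenever $\hat{\mathcal T}^*>\mathcal T^*+\epsilon$, and also when $n=0$. By Markov's inequality, (8) and (4), the probability of failure is at most $\beta(t)\le\delta$. Finally, (3) implies (5), because $\bar\epsilon\le t$ and $2N\ge1$. $\blacksquare$

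## Appendix B: Proof of Theorem 2

Let $t=R_0\epsilon/(2BL)$, and write $r(v)\triangleq\max_i v_i-\min_i v_i$ for the range of a vector $v$. Average $W_h$ over $h\in\{0,1\}^N$. Since $\sum_i\Delta_i=0$,

$$2^{-N}\sum_hW_h=e^{-4t^2n}\prod_{i=1}^N\cosh(2tn\Delta_i)\ge\tfrac14\,e^{2tn(r(\Delta)-2t)}. \tag{9}$$

Here we used $\cosh x\ge e^{|x|}/2$ at a largest and a smallest coordinate of $\Delta$, chosen distinct, and $\cosh x\ge1$ at the others. By (8), the left side has mean at most $\beta(t)$. Markov's inequality and (4) give

$$\Pr\{n=0\ \text{ or }\ r(\Delta)>2t\}\le4\beta(t)\le\delta. \tag{10}$$

It remains to deduce (6) when $n\ge1$ and $r(\Delta)\le2t$. Put

$$D(\Pi)\triangleq\mathcal T(\Pi,\hat{\mathcal P})-\mathcal T(\Pi,\mathcal P)=\frac{B}{R_0}\sum_ig(\pi_i)\Delta_i=-\frac{B}{R_0}\sum_i\bigl(1-g(\pi_i)\bigr)\Delta_i.$$

The coefficients $g(\pi_i)$ are nonnegative with sum at most $S$. The coefficients $1-g(\pi_i)$ are nonnegative with sum at most $cM$, because $1-g(u)\le c[1-(1-u)^M]\le cMu$. Use the first representation if $L=S$, and the second otherwise. As $\min_i\Delta_i\le0\le\max_i\Delta_i$, the number $0$ and all the numbers $D(\Pi)$ lie in one interval of length $BL\,r(\Delta)/R_0\le\epsilon$.

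The minimality of $\Pi^*$ and $\hat\Pi^*$ gives

$$D(\hat\Pi^*)\le\hat{\mathcal T}^*-\mathcal T^*\le D(\Pi^*),\qquad
\mathcal T(\hat\Pi^*,\mathcal P)-\mathcal T^*\le D(\Pi^*)-D(\hat\Pi^*),$$

and (6) follows. Finally, (3) implies (7), because $\bar\epsilon\le t$ and $2N\ge4$. $\blacksquare$

## Appendix C: Proof of Theorem 3

Let $\tilde\Delta\triangleq\hat{\mathcal P}^{(tl)}-(n\mathcal P+m\mathcal Q)/(n+m)$, whose coordinates sum to zero. Weight the source samples as in Appendix A, with $\mathcal Q$ in place of $\mathcal P$. This multiplies $W_h$ by $m$ independent factors, each of mean at most $e^{-2t^2}$. Hence

$$\mathbb E\exp\{4t(n+m)(\langle h,\tilde\Delta\rangle-t)\}\le e^{-2mt^2}\beta(t).$$

Averaging over $h$ as in (9), with $n+m$ and $\tilde\Delta$ in place of $n$ and $\Delta$, we obtain

$$\Pr\{r(\tilde\Delta)>2t\}\le4e^{-2mt^2}\beta(t)\le\delta.$$

Outside this event, the identity $\hat{\mathcal P}^{(tl)}-\mathcal P=\tilde\Delta+\frac{m}{n+m}(\mathcal Q-\mathcal P)$ gives

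$$r\bigl(\hat{\mathcal P}^{(tl)}-\mathcal P\bigr)\le2t+2\|\mathcal P-\mathcal Q\|_\infty=\frac{R_0\epsilon}{BL}.$$

The deterministic argument following (10), applied to $\hat{\mathcal P}^{(tl)}$, now yields (6). $\blacksquare$
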